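# The Bias of Local Fréchet Regression via RKHS Embedding: Absolute Bounds and the Price of Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Fréchet regression via RKHS embedding maps the responses to a Hilbert space, averages them there, and returns the point whose image is nearest to the average. Its limit is in general not the conditional Fréchet mean. We ask how large this bias must be, relative to the standard deviation $\sigma$ of the responses, when the kernel is chosen as well as possible. The usual estimate is proportional to the bi-Lipschitz distortion of the embedding, which is of order $\log N$ for some $N$-point spaces and is unbounded over manifolds. We show that distortion is no obstacle. Every finite metric space has a kernel with bias at most $13\sigma$ for all distributions, and every compact metric space has one with bias at most $13\sigma+\varepsilon$. Every closed Riemannian manifold has a smooth isometric embedding whose extrinsic means lie within $C\sigma$ of the intrinsic means, where $C$ is an absolute constant. Such kernels may have to break the symmetries of the space. For isometry-invariant kernels, the optimal worst-case factor on $N$ points is of exact order $\log N/\log\log N$.

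## 1. Introduction

Local Fréchet Regression (LFR) [Petersen and Müller (2019)] estimates a curve in a metric space by minimizing a weighted sum of squared distances. Since distances can be expensive, [Iida, Shiraishi and Ogata (2025)] proposed the LFR$^k$ estimator. It performs local linear regression in the reproducing kernel Hilbert space (RKHS) of a kernel $k$ and then takes a nearest-point pre-image. Related procedures are kernel dependency estimation [Weston et al. (2002)] and, on manifolds, the extrinsic mean and extrinsic regression [Bhattacharya and Patrangenaru (2003), Lin et al. (2017)].

The consistency theorem for LFR$^k$ rests on equation (4.2) of [Iida, Shiraishi and Ogata (2025)], which says that the feature map $\Phi$ satisfies
$$\mathrm E[\Phi(Y)\mid X=x]=\Phi(m_\oplus(x)),\tag{1.1}$$
where $m_\oplus$ is the Fréchet regression function. Those authors motivate (1.1) by small noise and by a feature map that respects the order of distances. For the Gaussian kernel, however, $\|\Phi\|\equiv1$, and strict convexity shows that (1.1) holds only without noise. This suggests a quantitative question. *Can the kernel be chosen, from the space alone, so that the bias is at most a fixed multiple of the noise level?*

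The only general guarantee we know comes from bi-Lipschitz embeddings: distortion $D$ gives the multiple $2D$. On $N$ points this is $O(\log N)$ [Bourgain (1985)], and expanders require distortion of that order [Linial, London and Rabinovich (1995)]. Some flat $q$-tori require distortion of order $\sqrt q$ [Khot and Naor (2006)]. Embeddings of small average distortion [Naor (2021)] depend on the distribution, so they cannot serve all values of $x$ at once. The exact methods of structured prediction [Ciliberto, Rosasco and Rudi (2016)] evaluate the original loss when decoding, which is the step LFR$^k$ is meant to avoid. Work on computing pre-images [Kwok and Tsang (2004)] or Fréchet means [McPherson and Maggioni (2026), Mixon, Needham and Willey (2026)] concerns a different, algorithmic question.

In this paper, we show that the multiple can be an absolute constant. The construction makes no attempt to preserve distances. Its coordinates have widely separated scales, so that nearest-point projection carries out a sequence of majority votes. We also determine the optimal order of the multiple when the kernel must be invariant under isometries, as is customary in extrinsic statistics.

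Section 2 defines the bias constant of a kernel. Section 3 treats finite and compact spaces, Section 4 treats manifolds, and Section 5 treats invariant kernels. Section 6 concludes, and all proofs are in the Appendix. Throughout, balls $B(a,r)$ are closed and $\mu(g)=\int g\,d\mu$.

## 2. Local Fréchet Regression via RKHS embedding

Let $(\Omega,d)$ be a compact metric space with at least two points. A *kernel* is a function $k(y,y')=\langle\Phi(y),\Phi(y')\rangle$, where $\Phi$ is a continuous map into a real Hilbert space. For $T\ge1$, let $\mathcal M_T$ be the set of signed Borel measures on $\Omega$ with total mass $1$ and total variation at most $T$. Thus $\mathcal M_1$ consists of the probability measures. The positive part of $\mu$ is denoted by $\mu^+$.

**Definition 1** (*Pre-image*). For $\mu\in\mathcal M_T$, let $\Pi_k(\mu)$ be the set of minimizers of $\omega\mapsto\|\Phi(\omega)-\mu(\Phi)\|$, or equivalently of
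$$G^\Phi_\mu(\omega)=k(\omega,\omega)-2\int k(y,\omega)\,d\mu(y).$$

**Definition 2** (*Bias constant*). For $\mu\in\mathcal M_1$, let $\sigma(\mu)^2=\min_a\int d^2(y,a)\,d\mu(y)$, and let $\mathrm{Fr}(\mu)$ be the set of minimizers, the Fréchet means. The bias constant $\beta(k)\in[0,\infty]$ is the least $C$ such that
$$d(\omega,\mathrm{Fr}(\mu))\le C\sigma(\mu)\qquad\text{for all }\mu\in\mathcal M_1,\ \omega\in\Pi_k(\mu).$$

By Minkowski's inequality, the Fréchet risk of any pre-image is at most $(1+\beta(k))^2$ times the minimal risk.

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. in $\mathbb R\times\Omega$. Let $\mu_u$ be the law of $Y$ given $X=u$, and fix $x$. Put $K_h=h^{-1}K(\cdot/h)$, $U_i=(X_i-x)/h$ and $Q_j=n^{-1}\sum_iK_h(X_i-x)U_i^j$.

**Definition 3** (*LFR$^k$ estimator* [Iida, Shiraishi and Ogata (2025)]). The estimator $\hat l^k_\oplus(x)$ is an element of $\Pi_k(\hat\mu_n)$, where
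$$\hat\mu_n=\frac1n\sum_{i=1}^nK_h(X_i-x)\frac{Q_2-Q_1U_i}{Q_0Q_2-Q_1^2}\,\delta_{Y_i}.$$

We use the following assumptions.

**(A1)** $X$ has a density $f$ that is continuous and positive at $x$.

**(A2)** $K$ is a bounded symmetric probability density supported in $[-1,1]$.

**(A3)** $h\to0$ and $nh\to\infty$.

**Proposition 1.** If (A1)–(A3) hold and $u\mapsto\mu_u$ is weakly continuous at $x$, then $d(\hat l^k_\oplus(x),\Pi_k(\mu_x))=o_P(1)$. In particular, if $\beta(k)<\infty$ and $\mathrm{Fr}(\mu_x)=\{m_\oplus(x)\}$, then
$$d(\hat l^k_\oplus(x),m_\oplus(x))\le\beta(k)\,\sigma(\mu_x)+o_P(1).$$

A bias of order $\sigma$ cannot be avoided in general.

**Proposition 2.** On the four-cycle with its graph metric, every kernel has $\beta(k)\ge\sqrt{2/3}$.

## 3. Kernels on a General Metric Space

Fix distinct points $Z=\{z_1,\dots,z_N\}\subset\Omega$, in any order. Fix also $\eta\in(0,1/2)$, $T\ge1$ and $\gamma\ge2$, and put $\lambda=\eta/(12T)$. For $i<N$, let $D_i(y)=\min_{j>i}d(y,z_j)$.

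**Definition 4** (*Elimination features*). Let $\ell_N\equiv1$. For $i<N$, let $\ell_i:\Omega\to[0,1]$ be continuous, with
$$\ell_i(y)=1\ \text{ if }d(y,z_i)\le2D_i(y),\qquad \ell_i(y)=0\ \text{ if }d(y,z_i)>\gamma D_i(y).$$
Put $\Psi(y)=(\lambda^{i/2}\ell_i(y))_{i\le N}\in\mathbb R^N$.

On a finite space we may take $\gamma=2$. For $\gamma>2$ we take $\ell_i$ to be Lipschitz, namely a piecewise linear function of $d(y,z_i)/\{d(y,z_i)+D_i(y)\}$.

The point $y$ votes for $z_i$ unless some later point is much closer to $y$. Up to small errors, the pre-image is the first $z_i$ that obtains a majority. The sets $\{\ell_i=1\}$ are relaxed versions of the sets behind the least-element lists of [Cohen (1997)].

**Theorem 1.** Let $\Omega$ be finite, and let $k$ be the kernel of $\Psi$ with $Z=\Omega$ and $\gamma=2$. For all $\mu\in\mathcal M_T$, $a\in\Omega$ and $r\ge0$,
$$\mu^+(\Omega\setminus B(a,r))\le\tfrac12-\eta\quad\Longrightarrow\quad\Pi_k(\mu)\subset B(a,9r).$$
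In particular, for $\eta=1/50$ we have $\beta(k)\le13$.

Selecting a point near a ball that carries a majority of the mass is a familiar task in robust estimation [Hsu and Sabato (2016)], where it is done by comparing distances. Theorem 1 does it by one linear average and one projection, and it allows the negative weights of local linear smoothing.

**Theorem 2.** Let $\Omega$ be compact, and let $\varepsilon>0$, $\eta\in(0,1/2)$ and $T\ge1$. There is a Lipschitz map $\Phi$ from $\Omega$ into a Euclidean space whose kernel satisfies, for all $\mu\in\mathcal M_T$, $a\in\Omega$ and $r\ge0$,
$$\mu^+(\Omega\setminus B(a,r))\le\tfrac12-\eta\quad\Longrightarrow\quad\Pi_k(\mu)\subset B(a,9r+\varepsilon).$$
For $\eta=1/50$, every pre-image of every $\mu\in\mathcal M_1$ lies within $13\sigma(\mu)+\varepsilon$ of every Fréchet mean.

The implication fails for $\varepsilon=0$, already on $[0,1]$. A nonconstant Lipschitz map has an interior point $a$ with $\Phi'(a)\ne0$. For $b$ near $a$ and $\mu=(\frac12+\eta)\delta_a+(\frac12-\eta)\delta_b$, the derivative of $G^\Phi_\mu$ at $a$ is nonzero, so $a\notin\Pi_k(\mu)$.

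**Corollary 1.** Assume (A1)–(A3), and let $k$ be as in Theorem 2, or as in Theorem 1 with $\varepsilon=0$. Suppose that $\mu_u(\Omega\setminus B(a,r))\le\frac12-2\eta$ whenever $|u-x|\le h_0$, where $h_0>0$. Then
$$P\big(d(\hat l^k_\oplus(x),a)>9r+\varepsilon\big)\le8e^{-cnh}\qquad(n\ge n_0),$$
where $c>0$ and $n_0$ depend only on $f,K,\eta,h_0$ and the bandwidth sequence.

The constants do not depend on $\Omega$ or $\varepsilon$, and no entropy condition is needed.

## 4. Application to Data on Manifolds

When $\Phi$ embeds a manifold in Euclidean space, $\Pi_k(\mu)$ is the set of extrinsic means of $\mu$. In this setting a single embedding works at every noise level, with no additive error.

**Theorem 3.** There is an absolute constant $C$ with the following property. Every closed connected Riemannian manifold $(\Omega,g)$, with geodesic distance $d$, has a $C^\infty$ isometric embedding $\Phi$ into a Euclidean space such that
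$$d(\omega,a)\le C\int d(y,a)\,d\mu(y)\qquad\text{for all }\mu\in\mathcal M_1,\ \omega\in\Pi_k(\mu),\ a\in\Omega.\tag{4.1}$$
In particular, $\beta(k)\le C$.

The constant does not depend on the dimension, the topology or the curvature. Since $a$ is arbitrary, the extrinsic mean approximately minimizes $\int d^t(y,\cdot)\,d\mu$ for all $t\ge1$ simultaneously. It is therefore an approximate intrinsic median as well. The constant we obtain for smooth embeddings is very large. For a feature map that is only Hölder continuous, the proof gives $C=680$.

The proof collapses a fine net to a single point and embeds the quotient with Gaussian kernels, a device related to [Mendel and Naor (2004)]. This part of the embedding locates distributions that are concentrated away from the net. For all other distributions it draws the pre-image toward the net, where the elimination features decide.

## 5. Invariant Kernels

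Call $k$ *invariant* if $k(\iota y,\iota y')=k(y,y')$ for every isometry $\iota$ of $\Omega$. Kernels that are functions of the distance are invariant. So are the kernels of embeddings that are equivariant for an orthogonal representation of the isometry group.

**Theorem 4.** Let $\Omega$ have $N$ points, and let $A>1$ solve $A\log A=4\log N$. There is an invariant kernel satisfying (4.1) with $C=1120A$. Hence $\beta(k)=O(\log N/\log\log N)$.

This already improves on every bound obtainable from distortion in the worst case. The proof estimates overlaps of balls by volume growth, in the manner of [Mendel and Naor (2007)]. It also lets the weight of a scale depend on local volume, as in [Krauthgamer et al. (2005)]. A similar $\log\log N$ gain occurs in Lipschitz extension [Lee and Naor (2005)].

**Theorem 5.** There is an absolute constant $c>0$ such that the following holds for all large $q$.

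(i) Some metric space with $N=2^q$ points has $\beta(k)\ge c\log N/\log\log N$ for every invariant kernel.

(ii) Some flat torus of dimension $q$ has $\beta(k)\ge c\sqrt{q/\log q}$ for every invariant kernel.

In each case a single distribution $\mu$ and a single point $b\in\Pi_k(\mu)$ witness the bound for all invariant kernels. If $\Phi$ is injective, then $\Pi_k(\mu)=\{b\}$.

The spaces are the random Cayley graphs of [Alon and Roichman (1994)] and tori of the kind used by [Khot and Naor (2006)]. If $Y\sim\mu$ is independent of $X$, Proposition 1 shows that LFR$^k$ converges to the same wrong point $b$ for every injective invariant kernel.

**Table 1.** Worst case, over each class of spaces, of the best bias constant.

| Spaces | Bound from distortion | Invariant kernels | All kernels |
|---|---|---|---|
| $N$ points | $\Theta(\log N)$ | $\Theta(\log N/\log\log N)$ | between $\sqrt{2/3}$ and $13$ |
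| Closed manifolds | unbounded | unbounded | $O(1)$ |

## 6. Conclusion

With a suitable kernel, embedding, averaging and projecting recovers Fréchet means up to an absolute multiple of the noise level, on all finite spaces and all closed manifolds. Invariant kernels cannot achieve this, and on finite spaces we have determined the exact order of their loss.

The kernels of Theorems 1–3 are badly conditioned, because of the weights $\lambda^i$. By Corollary 1 this does not cost samples in the setting of Section 3, but it does cost numerical precision, and we make no claim of computational efficiency. We have not determined the best absolute constants. We also do not know whether every compact metric space has a kernel with $\beta(k)<\infty$.

## Appendix: PROOFS

We use three elementary facts.

**(F1)** $G_\mu^{\Phi\oplus\Phi'}=G_\mu^\Phi+G_\mu^{\Phi'}$.

**(F2)** If $\Phi'\to\Phi$ uniformly, then $G^{\Phi'}_\mu(\omega)\to G^\Phi_\mu(\omega)$ uniformly in $\omega\in\Omega$ and $\mu\in\mathcal M_T$.

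**(F3)** If $\mu\in\mathcal M_1$ and $\Delta=\|\Phi(\omega)-\Phi(a)\|$, then expanding the square gives
$$G^\Phi_\mu(\omega)-G^\Phi_\mu(a)\ge\Delta\Big(\Delta-2\int\|\Phi(y)-\Phi(a)\|\,d\mu(y)\Big).$$

Fact (F3) gives the distortion bound quoted in the Introduction.

### A.1. Proposition 1 and Corollary 1

Let $\varphi:\Omega\to[-1,1]$ be Borel. Each of $Q_0,Q_1,Q_2$ and $n^{-1}\sum_iK_h(X_i-x)\varphi(Y_i)$ is an average of i.i.d. terms that are $O(1/h)$ and have variance $O(1/h)$. By Bernstein's inequality, each deviates from its mean by more than a fixed amount with probability at most $2e^{-cnh}$.

We have $\mathrm EQ_j\to f(x)\int v^jK(v)\,dv$. Outside the exceptional events, the fraction in Definition 3 is therefore as close to $1/f(x)$ as we wish, uniformly over $|U_i|\le1$. Hence, for each $\xi>0$ and all large $n$, with probability at least $1-8e^{-cnh}$, the measure $\hat\mu_n$ is a probability measure and
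$$\Big|\hat\mu_n(\varphi)-\int K(v)\,\mu_{x+hv}(\varphi)\,dv\Big|\le\xi.$$
Here $c$ and the threshold for $n$ depend only on $\xi,f,K$ and the bandwidths.

Taking $\varphi=\mathbf 1_{\Omega\setminus B(a,r)}$ and $\xi=\eta$, we obtain Corollary 1 from Theorems 1 and 2.

Under weak continuity, $\hat\mu_n(\varphi)\to\mu_x(\varphi)$ in probability for every continuous $\varphi$. The family $\{k(\cdot,\omega):\omega\in\Omega\}$ is compact in $C(\Omega)$, so $G^\Phi_{\hat\mu_n}\to G^\Phi_{\mu_x}$ uniformly, in probability. The limit is continuous on a compact space, and Proposition 1 follows. ∎

### A.2. Proposition 2

Averaging the Fréchet risk over the four vertices gives $\sigma(\mu)^2\le3/2$. So if $\beta(k)<\sqrt{2/3}$, then $\Pi_k(\mu)\subset\mathrm{Fr}(\mu)$ for all $\mu\in\mathcal M_1$.

Write $\rho(y,y')=\|\Phi(y)-\Phi(y')\|^2$, and let $u,v$ be adjacent. Choose $\mu^*$ of full support, symmetric under the reflection exchanging $u$ and $v$, with most of its mass on $\{u,v\}$. For $\mu$ near $\mu^*$ we have $\mathrm{Fr}(\mu)\subset\{u,v\}$.

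The linear form $\mu(d^2(\cdot,u)-d^2(\cdot,v))$ vanishes at $\mu^*$. Near $\mu^*$, wherever it is nonzero, $\Pi_k(\mu)=\mathrm{Fr}(\mu)$ is a single point, so the form $\mu(\rho(\cdot,u)-\rho(\cdot,v))$ has the same strict sign. The two forms are therefore positive multiples of each other. Evaluating at $\delta_v$ gives $\rho(u,v)>0$ and
$$\rho(y,u)-\rho(y,v)=\rho(u,v)\{d^2(y,u)-d^2(y,v)\}\qquad(y\in\Omega).$$

For consecutive vertices $u,v,w$, this yields $\rho(u,w)=\rho(v,w)+3\rho(u,v)$, and the same identity with $u$ and $w$ exchanged. Hence $\rho$ is a positive multiple of $d^2$. Then $\Phi(v)$ is the midpoint of $\Phi(u)$ and $\Phi(w)$. So is the image of the fourth vertex, which is a contradiction. ∎

### A.3. Theorem 1

**Lemma 1.** Let $\Psi$ be as in Definition 4. Suppose that $\mu\in\mathcal M_T$, that $\mu^+(\Omega\setminus B(a,r))\le\frac12-\eta$, and that $d(a,Z)\le3r$. Then every $z\in Z$ with $d(z,a)>(1+4\gamma)r$ satisfies
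$$G^\Psi_\mu(z)\ge\min_ZG^\Psi_\mu+\eta\lambda^N.$$

*Proof.* Write $G=G^\Psi_\mu$. We have $\ell_i(z_i)=1$. For $j<i$ we have $\ell_j(z_i)=0$, because $D_j(z_i)=0$. Hence
$$G(z_i)=\sum_{j\ge i}\lambda^j\ell_j(z_i)\{\ell_j(z_i)-2\mu(\ell_j)\}=\lambda^i\{1-2\mu(\ell_i)+e_i\},\qquad|e_i|\le\frac{3T\lambda}{1-\lambda}\le\frac\eta2 .$$

Let $J$ be the largest index with $d(a,z_J)\le3r$. For $y\in B(a,r)$ we have $d(y,z_J)\le4r$, and $D_J(y)\ge2r$ if $J<N$. Thus $\ell_J=1$ on $B(a,r)$. It follows that $\mu(\ell_J)=1-\mu(1-\ell_J)\ge\frac12+\eta$, and so $G(z_J)\le-\frac32\eta\lambda^J$.

Now let $d(z_i,a)>(1+4\gamma)r$, so that $i\neq J$.

- If $i<J$, then every $y\in B(a,r)$ has $D_i(y)\le d(y,z_J)\le4r$ and $d(y,z_i)>4\gamma r$. So $\ell_i=0$ on $B(a,r)$. Hence $\mu(\ell_i)\le\frac12-\eta$ and $G(z_i)>0$.
- If $i>J$, then $G(z_i)\ge-3T\lambda^{J+1}=-\frac14\eta\lambda^J$.

In both cases $G(z_i)-G(z_J)\ge\eta\lambda^J\ge\eta\lambda^N$. ∎

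With $Z=\Omega$ and $\gamma=2$, Lemma 1 gives the implication in Theorem 1. For $\mu\in\mathcal M_1$, take $a\in\mathrm{Fr}(\mu)$ and $r=13\sigma(\mu)/9$. Chebyshev's inequality gives $\mu(\Omega\setminus B(a,r))\le81/169<\frac12-\frac1{50}$, so $\beta(k)\le13$. ∎

### A.4. Theorem 2

Let $\gamma>2$, so that $\Psi$ is Lipschitz. Let $L\ge1$ be a common Lipschitz constant of the functions $G^\Psi_\mu$, $\mu\in\mathcal M_T$, and put $\varrho(y)=d(y,Z)$.

**Lemma 2.** Let $k_0$ be a kernel with feature map $\Phi_0$, such that $k_0(\omega,\omega)=\varrho(\omega)$ and $0\le k_0(y,\omega)\le\varrho(\omega)$ for all $y,\omega$. Let $0<\zeta\le\eta/(2L)$ and $\Phi_1=\Phi_0\oplus\sqrt\zeta\,\Psi$. Let $\mu,a,r$ be as in Lemma 1, and let $\xi>0$. If
$$d(\omega,a)\ge(1+4\gamma)r+\xi\qquad\text{and}\qquad\sup_{y\in B(a,r)}k_0(y,\omega)\le\frac{\eta}{2T}\varrho(\omega),$$
then $G^{\Phi_1}_\mu(\omega)\ge\min_\Omega G^{\Phi_1}_\mu+\min\{\zeta\eta\lambda^N,\eta\xi/2\}$.

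*Proof.* Splitting the integral at $B(a,r)$ gives $\int k_0(y,\omega)\,d\mu\le(\frac\eta2+\frac12-\eta)\varrho(\omega)$. Hence $G^{\Phi_0}_\mu(\omega)\ge\eta\varrho(\omega)$.

Let $z\in Z$ be nearest to $\omega$. Since $\Phi_0$ vanishes on $Z$, (F1) gives
$$G^{\Phi_1}_\mu(\omega)\ge\eta\varrho(\omega)+\zeta G^\Psi_\mu(z)-\zeta L\varrho(\omega)\ge G^{\Phi_1}_\mu(z)+\tfrac\eta2\varrho(\omega).$$
If $d(z,a)>(1+4\gamma)r$, apply Lemma 1. Otherwise $\varrho(\omega)\ge\xi$. ∎

To prove Theorem 2, we may assume that $\varepsilon,r\le\operatorname{diam}\Omega$. Put $\delta=\varepsilon/20$ and $\gamma=2+\delta/\operatorname{diam}\Omega$, and choose a finite set $Z$ with $\varrho\le\delta$. Let $\phi(y)$ be the unit vector in the direction of $((2\delta-d(y,z_i))_+)_{i\le N}$, and set
$$k_0(y,y')=\min\{\varrho(y),\varrho(y')\}\,\langle\phi(y),\phi(y')\rangle.$$
This product of kernels meets the requirements of Lemma 2, and it vanishes when $d(y,y')\ge4\delta$.

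Let $r'=\max(r,\delta)$. Then $d(a,Z)\le3r'$ and $(1+4\gamma)r'\le9r+13\delta$. So if $d(\omega,a)>9r+\varepsilon$, Lemma 2 applies with radius $r'$ and $\xi=7\delta$. The value of $G^{\Phi_1}_\mu$ at $\omega$ therefore exceeds its minimum by a positive amount that does not depend on $\mu,a,r,\omega$.

By (F2), such an $\omega$ is not a pre-image for any map sufficiently close to $\Phi_1$ in the uniform norm. A Lipschitz partition of unity $(p_j)$, subordinate to small balls with centres $y_j$, gives such a map $\Phi=\sum_jp_j\Phi_1(y_j)$. It is Lipschitz and has finite-dimensional range. The last assertion follows from Chebyshev's inequality as before. ∎

### A.5. Theorem 3

We use two published results.

- *Nash's theorem* [Nash (1956), Theorem 2]: a closed smooth Riemannian manifold has a smooth isometric embedding into an arbitrarily small ball of some Euclidean space.
- *Kirszbraun's theorem*: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

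Fix a smooth isometric embedding $\Omega\subset\mathbb R^q$, and write $|y-y'|$ for the chordal distance. By compactness there is $\delta>0$ with
$$\tfrac12\min\{d(y,y'),4\delta\}\le|y-y'|\le d(y,y').\tag{A.1}$$
Let $Z$ be a maximal $\delta$-separated subset of $(\Omega,d)$, so that $\varrho\le\delta$. Take $T=1$, $\eta=1/4$ and $\gamma=3$.

*Step 1: a Hölder feature map.* Define
$$k_0(y,y')=\int_0^{\min\{\varrho(y),\varrho(y')\}}e^{-|y-y'|^2/t^2}\,dt.$$
This is a mixture of products of kernels, and it meets the requirements of Lemma 2. Writing $\varrho,\varrho'$ for the two values of $\varrho$ and $u=|y-y'|$, we have
$$\|\Phi_0(y)-\Phi_0(y')\|^2=|\varrho-\varrho'|+2\int_0^{\min(\varrho,\varrho')}(1-e^{-u^2/t^2})\,dt.$$
The first term is at most $\min\{d(y,y'),\delta\}\le2u$. The second is at most $4u$, and at least $\min(\varrho,\varrho',u)$ because $2(1-e^{-1})\ge1$.

The map $\Psi$ is bounded and Lipschitz, so by (A.1) we can choose $\zeta\le\eta/(2L)$ with $\zeta\|\Psi(y)-\Psi(y')\|^2\le|y-y'|$. Then $\Phi_1=\Phi_0\oplus\sqrt\zeta\,\Psi$ satisfies
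$$\min\{\max(\varrho,\varrho'),u\}\le\|\Phi_1(y)-\Phi_1(y')\|^2\le7u.\tag{A.2}$$

Suppose that $d(y,y')\le\delta/2$. Then $\varrho+\varrho'\ge d(y,y')$. This is the triangle inequality if $y$ and $y'$ have a common nearest point in $Z$, and otherwise $\varrho+\varrho'\ge\delta-d(y,y')$. Hence
$$\|\Phi_1(y)-\Phi_1(y')\|^2\ge d(y,y')/2\qquad\text{if }d(y,y')\le\delta/2.\tag{A.3}$$

*Step 2: distant points lose by a uniform margin.* Let $\mu\in\mathcal M_1$, $s=\int d(y,a)\,d\mu$ and $R=d(\omega,a)$. We claim that there is $\kappa>0$, independent of $\mu,a,\omega$, such that
$$R\ge\max(680s,\delta/2)\quad\Longrightarrow\quad G^{\Phi_1}_\mu(\omega)\ge\min G^{\Phi_1}_\mu+\kappa.\tag{A.4}$$
Put $r=R/17$. Then $r\ge\delta/34$ and $s\le r/40$, so $\mu(\Omega\setminus B(a,r))\le1/4$.

Suppose first that $\varrho(a)\le3r$. For $y\in B(a,r)$ we have $\varrho(y)\le\min(4r,\delta)$ and $d(y,\omega)\ge16r$. By (A.1), $|y-\omega|\ge2\varrho(y)$, and so $k_0(y,\omega)\le e^{-4}\varrho(\omega)\le\varrho(\omega)/8$. Lemma 2 applies with $\xi=4r\ge2\delta/17$.

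Suppose next that $\varrho(a)>3r$. Then $\delta>3r$, so $|\omega-a|\ge3r$ by (A.1). By (A.2), $\Delta=\|\Phi_1(\omega)-\Phi_1(a)\|$ satisfies $\Delta^2\ge3r$. Moreover,
$$\int\|\Phi_1(y)-\Phi_1(a)\|\,d\mu\le\sqrt{7s}\le\Delta/4.$$
By (F3), the margin is at least $\Delta^2/2\ge3\delta/68$. This proves (A.4).

If $\omega$ is a pre-image for $\Phi_1$ and $R\le\delta/2$, then (F3), (A.2) and (A.3) give $R/2\le28s$. Together with (A.4), this shows that $\Phi_1$ satisfies (4.1) with $C=680$.

*Step 3: smoothing.* Let $0<\tau<\delta$. We construct three smooth maps with finite-dimensional ranges.

Let $W\subset\Omega$ be a maximal $\tau$-separated set for the chordal distance. By (A.2), $\Phi_1$ is $\sqrt{7/\tau}$-Lipschitz on $W$. Extend $\Phi_1|_W$ by Kirszbraun's theorem to a map from $\mathbb R^q$ into the span of $\Phi_1(W)$, and mollify at radius $\tau$. The resulting map $\Theta$ is smooth and $\sqrt{7/\tau}$-Lipschitz. On $\Omega$ it satisfies $\|\Theta-\Phi_1\|\le3\sqrt{7\tau}\le8\sqrt\tau$.

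Let $\Gamma_0$ be the feature map of $\tau e^{-|y-y'|^2/\tau^2}$. It is smooth and $\sqrt{2/\tau}$-Lipschitz, and it has norm $\sqrt\tau$. By (A.1),
$$\|\Gamma_0(y)-\Gamma_0(y')\|\ge\frac{\min\{d(y,y'),\tau\}}{2\sqrt\tau}.$$
The images of the unit tangent vectors under $d\Gamma_0$ form a compact set. So a finite-rank orthogonal projection $P$ can make the Lipschitz constant of $\Gamma_0-P\Gamma_0$ on $(\Omega,d)$ arbitrarily small. As $\Omega$ is bounded, we can choose $P$ so that $\Gamma=P\Gamma_0$ satisfies
$$\|\Gamma(y)-\Gamma(y')\|\ge\frac{\min\{d(y,y'),\tau\}}{4\sqrt\tau}.\tag{A.5}$$

The metric pulled back by $\Theta\oplus\Gamma$ is at most $9g/\tau$. Subtracting it from $10g/\tau$ leaves a smooth Riemannian metric. Let $\Xi$ be a Nash embedding of that metric with $\|\Xi\|\le\sqrt\tau$.

Then $\Phi=\Theta\oplus\Gamma\oplus\Xi$ is a smooth isometric embedding of $(\Omega,10g/\tau)$. It lies within $9\sqrt\tau$ of $\Phi_1\oplus0\oplus0$.

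*Step 4: conclusion.* Put $\psi(t)=\min(t/\sqrt\tau,\sqrt t)$, and abbreviate $d=d(y,y')$. We have
$$\|\Phi(y)-\Phi(y')\|\le\min\{\sqrt{10/\tau}\,d,\ \sqrt{7d}+18\sqrt\tau\}\le21\psi(d).$$
For $d\le\delta/2$ we also have $\|\Phi(y)-\Phi(y')\|\ge\psi(d)/240$. For $d\le3600\tau$ this follows from (A.5). For larger $d$ it follows from the lower bound $\sqrt{d/2}-18\sqrt\tau$ given by (A.3).

By (F2) and (A.4), we can fix $\tau$ so small that every pre-image $\omega$ for $\Phi$ satisfies $R<\max(680s,\delta/2)$. If $R<\delta/2$, then (F3) and the concavity of $\psi$ give
$$\psi(R)/240\le2\cdot21\,\psi(s).$$
Since $\psi(\theta t)\ge\sqrt\theta\,\psi(t)$ for $\theta\ge1$, we obtain $R\le10080^2s$. Thus (4.1) holds with an absolute constant. Finally, multiplying $\Phi$ by $\sqrt{\tau/10}$ makes it isometric for $g$ and does not change the pre-images. ∎

### A.6. Theorem 4

Put $\Lambda=A^{-1}\log N=\frac14\log A$. Then $\Lambda\le A/10$ and $\Lambda\le\sqrt A/4$. Let $r_j=4^j$ for $j\in\mathbb Z$, and let $j^*$ be the least index with $r_{j^*}\ge\operatorname{diam}\Omega$. Write $v_y(r)=\log|B(y,r)|$, and define
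$$g_j(y)=\frac1{r_j}\int_{2r_j}^{3r_j}v_y(r)\,dr,\qquad I_j(y,y')=\frac1{r_j}\int_{2r_j}^{3r_j}\frac{|B(y,r)\cap B(y',r)|}{\sqrt{|B(y,r)|\,|B(y',r)|}}\,dr.$$
Each $I_j$ is a kernel with values in $[0,1]$ and unit diagonal. It vanishes when $d(y,y')>6r_j$. The sequence $g_j(y)$ is nondecreasing in $j$, and
$$\Delta_j(y):=g_{j+1}(y)-g_{j-1}(y)\ge v_y(4r_j)-v_y(r_j).$$

Let $d=d(y,y')$. Since $v_{y'}(r)\le v_y(r+d)$, and symmetrically, we have $|g_j(y)-g_j(y')|\le d\log N/r_j$. If $d\le r_j$, the integrand of $I_j$ is at least $\exp\{v_y(r-d)-v_y(r+d)\}$. Jensen's inequality then gives
$$I_j(y,y')\ge\exp\{-2\Delta_j(y)\,d/r_j\}.\tag{A.6}$$

*The kernel.* For $j\le j^*$, define functions on $\Omega$ by
$$\theta_j=\tfrac12e^{-(g_{j+1}+g_{j-1})/A},\qquad S_j=\prod_{j<i\le j^*}(1-\theta_i),\qquad w_j=\theta_jS_j=S_j-S_{j-1}.$$
We have $\frac12A^{-1/2}\le\theta_j\le\frac12$. Hence $S_{j-1}\ge S_j/2$, $\sum_jw_j=1$ and $\sum_{j>u}w_j=1-S_u$. Put
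$$k=\sum_{j\le j^*}k_j,\qquad k_j(y,y')=\min\{w_j(y),w_j(y')\}\,I_j(y,y').$$
This is an invariant kernel with unit diagonal and values in $[0,1]$.

The function $\log\theta_j$ is Lipschitz with constant $17\Lambda/(4r_j)$. So is $\log(1-\theta_j)$, because $\theta_j\le\frac12$. Summing geometric series, we find that $\log w_j$ is $6\Lambda/r_j$-Lipschitz and $\log S_j$ is $2\Lambda/r_j$-Lipschitz.

Fix $a\in\Omega$. From now on, functions written without an argument are evaluated at $a$. With (A.6) we obtain
$$k_j(a,y)\ge w_j\exp\{-(6\Lambda+2\Delta_j)\,d(a,y)/r_j\}\qquad\text{if }d(a,y)\le r_j.\tag{A.7}$$

*The large scales.* Put $c_u=S_ue^{-2g_u/A}$. Then $S_u\le\sqrt A\,c_u$, and $c_j\le2^{j-u}c_u$ for $j\ge u$. For $j>u$,
$$w_j=\tfrac12S_je^{-2g_{j-1}/A}e^{-\Delta_j/A}\le\tfrac12\,2^{j-u}c_u\,e^{-\Delta_j/A}.$$
Also $(6\Lambda+2\Delta_j)e^{-\Delta_j/A}\le0.6A+2A/e\le2A$. Applying $e^{-t}\ge1-t$ in (A.7) and summing, we get
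$$\sum_{j>u}k_j(a,y)\ge1-S_u-Ac_u\,d(a,y)/r_u\qquad\text{if }d(a,y)\le r_u.\tag{A.8}$$

*The main inequality.* Let $\omega\ne a$, and choose $s$ with $7r_s<d(a,\omega)\le28r_s$. Then $s<j^*$. We claim that every $y\in\Omega$ satisfies
$$k(y,a)-k(y,\omega)\ge c_s\big(\tfrac18-5At\big),\qquad t=d(y,a)/r_s.\tag{A.9}$$

Suppose that $t\le1$. Then $d(y,\omega)>6r_s$, so
$$k(y,\omega)\le\sum_{j>s}w_j(y)=1-S_s(y)\le1-S_s+2\Lambda tS_s\le1-S_s+Ac_st.$$
By (A.8) with $u=s$, it follows that $k(y,a)-k(y,\omega)\ge k_{s-1}(a,y)-2Ac_st$.

If moreover $t\le1/(8A)$, then $d(a,y)/r_{s-1}\le1/(2A)$. Since $w_{s-1}=\frac12S_{s-1}e^{-2g_s/A}e^{\Delta_{s-1}/A}$, inequality (A.7) gives
$$k_{s-1}(a,y)\ge\tfrac14c_se^{-3\Lambda/A}\ge c_s/8.$$
So $k_{s-1}(a,y)\ge c_s(\frac18-At)$ for all $t\le1$, and (A.9) follows in this case.

Suppose that $t>1$, and let $u$ be the least index with $d(y,a)\le r_u$. Then $s<u\le j^*$ and $2^{u-s}\le2t$. By (A.8),
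$$k(y,\omega)-k(y,a)\le1-k(y,a)\le(\sqrt A+A)c_u\le4Atc_s.$$
Since $At\geq 1$, this also implies (A.9).

Finally, let $\omega\in\Pi_k(\mu)$. As $k$ has unit diagonal, the left side of (A.9) has nonpositive $\mu$-integral. Hence $r_s\le40A\int d(y,a)\,d\mu$, and $d(a,\omega)\le1120A\int d(y,a)\,d\mu$. ∎

### A.7. Theorem 5

**Lemma 3.** Let $\Omega$ be a compact abelian group with a translation-invariant metric, and let $0<p<1$. Let $\nu$ be a symmetric probability measure with $|\nu(\chi)|\le p$ for every nontrivial character $\chi$. Let $b\ne0$ satisfy $2b=0$, and put
$$\mu=(1-p)\nu+p\delta_b,\qquad R=d(0,b),\qquad V=\int d^2(y,0)\,d\nu.$$
Then every translation-invariant kernel has $\Pi_k(\mu)=\{\omega:\Phi(\omega)=\Phi(b)\}$, and
$$d(b,\mathrm{Fr}(\mu))\ge\{(V/R^2+p)^{-1/2}-2\}\,\sigma(\mu).$$

*Proof.* By Bochner's theorem, $k(y,y')=\sum_\chi c_\chi\operatorname{Re}\chi(y-y')$ with summable coefficients $c_\chi\ge0$. The numbers $\nu(\chi)$ are real, and $\chi(b)=\pm1$. For nontrivial $\chi$,
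$$\chi(b)\mu(\chi)=p+(1-p)\chi(b)\nu(\chi)>0,$$
and for the trivial character this quantity equals $1$. Therefore
$$\int k(y,\omega)\,d\mu=\sum_\chi c_\chi\,\chi(b)\mu(\chi)\operatorname{Re}\chi(\omega-b)$$
is maximal exactly when $\chi(\omega-b)=1$ for all $\chi$ with $c_\chi>0$. This is equivalent to $\Phi(\omega)=\Phi(b)$. As $k$ has constant diagonal, the first claim follows.

Let $F=\int d^2(y,0)\,d\mu$. Then $\sigma(\mu)^2\le F\le V+pR^2$. By Minkowski's inequality, every Fréchet mean lies within $2\sqrt F$ of $0$. So $d(b,\mathrm{Fr}(\mu))\ge R-2\sqrt F$, which gives the second claim. ∎

*Proof of (i).* Let $\Omega=(\mathbb Z/2\mathbb Z)^q$ and $p=q^{-2}$. Let $\nu$ be the empirical measure of $q^6$ independent uniform elements. By Hoeffding's inequality, the Fourier condition of Lemma 3 fails with probability at most $2^{q+1}e^{-q^2/2}$, which is less than $1$ for $q\ge3$. Fix a sample for which it holds.

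The support of $\nu$ generates the group, since otherwise some nontrivial character would have $\nu(\chi)=1$. Let $d$ be the corresponding word metric, so that $V\le1$. A ball of integer radius $R$ has at most $(q^6+1)^R$ points. Hence a point $b$ farthest from $0$ has $R\ge q\log2/\log(q^6+1)$. Lemma 3 now gives a lower bound of order $q/\log q$, which is of order $\log N/\log\log N$.

*Proof of (ii).* By the Minkowski–Hlawka theorem, there is a lattice $\mathcal L\subset\mathbb R^q$ of covolume $1$ whose nonzero dual vectors all have length at least $c_1\sqrt q$, where $c_1>0$ is absolute. Let $\Omega=\mathbb R^q/\mathcal L$ and $p=1/q$. Let $\nu$ be the image of $\mathcal N(0,s^2I)$, where $s^2=\log q/(2\pi^2c_1^2q)$.

The Fourier coefficient of $\nu$ at a nonzero dual vector $\xi$ is $e^{-2\pi^2s^2|\xi|^2}\le p$. Also $V\le qs^2=O(\log q)$.

A ball whose radius is the covering radius $R_0$ of $\mathcal L$ has volume at least $1$, so $R_0\ge c_2\sqrt q$ with $c_2>0$ absolute. We pass to a point of order two as in [Guruswami, Micciancio and Regev (2005)]. A point at distance $R_0$ from $\mathcal L$ lies within $R_0/2$ of some $b\in\frac12\mathcal L$. In $\Omega$ we then have $2b=0$ and $R\ge R_0/2$. Thus $V/R^2+p=O(\log q/q)$, and Lemma 3 completes the proof. ∎
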